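# The Critical Degree for Patternwise Reconstruction on Trees Is Inapproximable for General Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A state is broadcast from the root of a $d$-ary tree through a channel $P$. Reconstruction is patternwise unsolvable if every leaf pattern becomes uninformative as the depth grows. Manuel gave a sufficient condition, essentially $Cd<\pi_{\min}$, where $C$ is the $L_2$ contraction constant of $P$ and $\pi_{\min}$ is its smallest equilibrium probability.

We show that a computational barrier lies just beyond this condition. For every $\varepsilon>0$ there are a degree $d$ and an alphabet such that, for every small $p$, no algorithm can tell whether a rational channel with entries at least $p$ is solvable at degree $d$ or unsolvable at all degrees up to $p^{-1+\varepsilon}$. This holds even for channels with $Cd<\pi_{\min}^{1-\varepsilon}$. For $d=2$, and without this restriction, we obtain the gap $p^{-1/50}$.

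The exponent $1$ is optimal: for a fixed degree and alphabet, a gap of order $p^{-1}\log(1/p)$ can be decided in polynomial time. Our channels are necessarily non-reversible, because the critical degree of a positive reversible channel can be computed within a logarithmic factor.

## 1. Introduction

Let $P$ be a $q\times q$ Markov matrix with positive entries and equilibrium distribution $\pi$, and put $\pi_{\min}=\min_j\pi_j$. A state is placed at the root of the complete $d$-ary tree with $g$ levels. Each node passes its state to each of its children through an independent copy of $P$. The states at the leaves form a *pattern* $\partial$.

Following Manuel [8], we call the reconstruction problem *unsolvable at degree $d$* if, as $g\to\infty$, the posterior distribution of the root tends to the prior uniformly over all patterns. Otherwise it is *solvable*. The *critical degree* $d_*(P)\in\{2,3,\dots,\infty\}$ is the least degree at which the problem is solvable.

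Let $C(P)$ be the norm of $P$ on the functions of mean zero in $L_2(\pi)$. Theorem 8.1 of [8] states that the problem is unsolvable if

$$C(P)\,d<\min\Big\{\frac13,\ \frac{\pi_{\min}}{\sqrt{1-\pi_{\min}}}\Big\}.\tag{1}$$

This condition needs no symmetry of $P$ and is easy to check. One may hope to refine it, using more information about $P$, until it locates $d_*(P)$ at least approximately. We show that this is impossible, however much computation is allowed.

Our main result is Theorem 7.1. For every $\varepsilon>0$ there are $d$ and $q$ such that, for every sufficiently small $p>0$, no algorithm distinguishes

$$d_*(P)=d\qquad\text{from}\qquad d_*(P)>p^{-1+\varepsilon}$$

among rational channels on $q$ states with all entries at least $p$. The channels in the proof satisfy

$$C(P)\,d<\pi_{\min}^{1-\varepsilon},$$

so they miss condition (1) by at most a factor $\pi_{\min}^{-\varepsilon}$. The same construction shows that $d_*(P)=2$ cannot be distinguished from $d_*(P)>p^{-1/50}$. It also yields a quadratic curve of channels along which the solvable phase is a Cantor set (Corollary 7.3).

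Two upper bounds delimit the phenomenon. For fixed $d$ and $q$, a polynomial-time test certifies either $d_*(P)>d$ or $d_*(P)=O(p^{-1}\log(1/p))$ (Theorem 8.1). Hence the exponent $1$ cannot be increased. For reversible channels, an explicit formula gives $d_*(P)$ within a factor $7\log(1/\pi_{\min})$ (Proposition 8.2). The alphabets in our construction are fixed but large, and we make no claim about small alphabets.

The idea is to build a channel in which information survives only if, at every node, exactly $d$ children send messages that fit one of finitely many rules. Further informative children weaken the message of the parent, so raising the degree does not help. The rules are tuned to pass on exactly the strength that they receive, and they can be applied forever if and only if a given Turing machine does not halt.

Section 3 writes the likelihood recursion in coordinates. Section 4 defines the rules, and Section 5 turns them into a channel. Section 6 contains the core estimate, a bound on the flow from children to parent that is uniform in the number of children. The main theorem is proved in Section 7 and the upper bounds in Section 8.

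## 2. Comparison with previous results

Patternwise unsolvability is the uniqueness condition of statistical physics [9, Section 7]. Its threshold is known for special families, such as proper colourings [7] and the antiferromagnetic Potts model [14]. It implies unsolvability *in expectation*, which concerns typical patterns.

For general channels, Mossel and Peres [10] gave a criterion that decides whether reconstruction in expectation is possible at some degree. They also showed that it can be possible when all non-unit eigenvalues vanish. So it was known that the spectrum does not determine the critical degree. Theorem 7.1 extends this, in the patternwise setting, from the spectrum to every computable function of $P$. Theorem 8.1 is a quantitative version of their criterion.

It is undecidable whether a joint spectral radius is at most $1$ [2], and whether the growth rate of a bilinear system equals $1$ [11]. These results concern exact comparison with a threshold, and the joint spectral radius can still be approximated to any precision. Undecidability with a gap is known for the capacity of channels with memory [4]. We do not know of an earlier result of that kind for the uniqueness threshold on trees.

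Section 4 uses known ideas. The infinite Post correspondence problem is undecidable by Ruohonen [12], and we use the textbook encoding of Turing machines [13, Section 5.2]. The passage to a line meeting a self-affine set is due to Dube [3]. Linearizing a squared difference with $6\times6$ matrices is standard for probabilistic automata [1]. Letting one argument of a multilinear map select the matrix applied to another appears in [11]. The new work is in Sections 5 and 6, where such a system is realized exactly by a positive channel and protected against all other patterns at much larger degrees.

## 3. The memory vector in coordinates

### 3.1. Likelihood vectors

We use the terminology of [8]. The likelihood vector $\rho$ of a pattern lists its probability given each root state. Its normalization is $\tilde\rho=\rho/(\pi\cdot\rho)$, and $\tilde\rho-\mathbf 1$ is the *memory vector*. If the children of the root have normalized likelihood vectors $\tilde\alpha_c$, the pruning recursion [5] gives

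$$\tilde\rho_j=\frac1D\prod_c(P\tilde\alpha_c)_j,$$

where the normalizing constant $D$ is the *dependence factor*. Unsolvability means that $\max_\partial\|\tilde\rho-\mathbf 1\|_\pi\to0$ as $g\to\infty$, where $\|\cdot\|_\pi$ is the $L_2(\pi)$-norm.

A likelihood vector of a subtree is a sum of likelihood vectors of the complete tree. Hence unsolvability at one degree implies unsolvability at all smaller degrees.

### 3.2. Channels with a prescribed recursion

Let $V$ be a finite-dimensional real vector space. Suppose that each state $j$ has a weight $\pi_j>0$, a linear form $\phi_j$ on $V$ and a vector $\psi_j\in V$, with

$$\sum_j\pi_j=1,\qquad\sum_j\pi_j\phi_j=0,\qquad\sum_j\pi_j\psi_j=0,\qquad\phi_j(\psi_k)\ge-\tfrac12.\tag{2}$$

Then $P_{jk}=\pi_k(1+\phi_j(\psi_k))$ is a positive channel with equilibrium distribution $\pi$.

To a normalized likelihood vector $\tilde\alpha$ we attach the *message* $x=\sum_k\pi_k\tilde\alpha_k\psi_k$, so that $(P\tilde\alpha)_j=1+\phi_j(x)$. A leaf in state $k$ has message $\psi_k$. If the children of a node have messages $x_1,\dots,x_\Delta$, the node has message $F(x_1,\dots,x_\Delta)=S/D$, where

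$$H_j=\prod_c(1+\phi_j(x_c)),\qquad S=\sum_j\pi_j\psi_j(H_j-1),\qquad D=1+\sum_j\pi_j(H_j-1).\tag{3}$$

A child with message $0$ has no effect. The map $F$ is defined on all tuples from $\Omega=\{x:1+\phi_j(x)>0\text{ for all }j\}$, and its values lie in $K_0=\operatorname{conv}\{\psi_j\}\subset\Omega$.

For a fixed degree $\Delta$, put $K_{g+1}=\operatorname{conv}F(K_g^\Delta)$. These compact sets decrease. Let $K=\bigcap_gK_g$.

**Lemma 3.1 (The limit set).**

a) *If each $x_c$ is a convex combination, with positive weights, of points $y_{c,i}\in\Omega$, then $F(x_1,\dots,x_\Delta)$ is a convex combination, with positive weights, of all the points $F(y_{1,i_1},\dots,y_{\Delta,i_\Delta})$.*

b) *We have $K\subseteq\operatorname{conv}F(K^\Delta)$. If $K=\{0\}$, the problem is unsolvable at degree $\Delta$.*

c) *If a set $G\subseteq\Omega$ satisfies $G\subseteq F(G^\Delta)$, and some $\phi_j$ is not identically zero on $G$, the problem is solvable at degree $\Delta$.*

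*Proof.* Item a) holds because $S$ and $D$ are affine in each argument and $D>0$. It implies that $K_g$ is the convex hull of the messages of the $g$-level patterns.

The inclusion in b) follows from Carathéodory's theorem and compactness. If $K=\{0\}$, the vectors $P\tilde\alpha_c$ tend to $\mathbf 1$ uniformly, and so does $\tilde\rho$.

In c) we have $G\subseteq K_0$, and then $G\subseteq K_g$ for all $g$ by induction. Unsolvability would make every $\phi_j$ tend to zero uniformly on $K_g$. ∎

## 4. Rules that encode the halting problem

### 4.1. A line and a self-affine set

Fix a deterministic one-tape Turing machine with an undecidable halting problem. Let $\Gamma$ consist of its tape symbols, including the blank $\sqcup$, its control states, and a separator $\#$. Let $\mathcal W$ be the following set of pairs $\omega=(\omega',\omega'')$ of non-empty words over $\Gamma$:

- $(c,c)$ for each tape symbol $c$;
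- $(sc,\ \bar c\bar s)$ if in state $s$, reading $c$, the machine writes $\bar c$, enters $\bar s$ and moves right;
- $(c_0sc,\ \bar sc_0\bar c)$ for each tape symbol $c_0$, if it moves left instead;
- $(\#,\ \sqcup\#\sqcup)$.

Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$ and take an integer $B\ge|\Gamma|+2$, to be fixed in Section 4.2. For a finite or infinite word, put $[c_1c_2\cdots]=\sum_kc_kB^{-k}$. This map is injective on infinite words. Define the compact set

$$\mathcal A=\big\{([\omega_1'\omega_2'\cdots],\ [\omega_1''\omega_2''\cdots]):\ \omega_1,\omega_2,\ldots\in\mathcal W\big\}\subset\mathbb R^2.$$

It satisfies $\mathcal A=\bigcup_\omega T_\omega(\mathcal A)$, where

$$T_\omega(y_1,y_2)=\big([\omega']+B^{-|\omega'|}y_1,\ [\omega'']+B^{-|\omega''|}y_2\big).$$

Let $\Sigma$ be the set of $(\xi,\lambda)\in[0,1]^2$ for which the line $y_1=\xi+\lambda y_2$ meets $\mathcal A$.

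**Lemma 4.1.** *No algorithm decides whether a rational point belongs to $\Sigma$. Moreover, $\{\xi:(\xi,0)\in\Sigma\}$ is a Cantor set.*

*Proof.* For an input word $\mathsf x$, let $\omega_0=\sqcup s_0\mathsf x\sqcup\#\sqcup$, where $s_0$ is the initial state. The point $([\omega_0],B^{-|\omega_0|})$ lies in $\Sigma$ if and only if some sequence of pairs satisfies

$$\omega_1'\omega_2'\cdots=\omega_0\,\omega_1''\omega_2''\cdots.$$

Counting separators on both sides shows that the last pair of the list must occur infinitely often. Cut the sequence at these occurrences into blocks $W_0,W_1,\dots$. The equation then says that $W_0'=\sqcup s_0\mathsf x\sqcup$ and $W_{k+1}'=\sqcup W_k''\sqcup$ for all $k$.

A configuration padded in this way has the form $W_k'$ if and only if the machine can move from it. In that case $W_k''$ is the next configuration. So a solution exists if and only if the machine never halts on $\mathsf x$.

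The set in the second claim is homeomorphic to the set of words $\omega_1'\omega_2'\cdots$. This is a compact subset of $\Gamma^{\mathbb N}$ without isolated points. ∎

### 4.2. Types and rules

Fix integers $d\ge2$ and $m\ge1$, and put $\delta=(50d)^{-d}$. We write $[d]=\{1,\dots,d\}$, and $|z|$ for the sum of the coordinates of a vector $z$. A vector in $\mathbb R^6$ or a $6\times6$ matrix is *flat* if all its entries lie in $[(1-\delta)/6,(1+\delta)/6]$.

Let $o=\mathbf 1/6\in\mathbb R^6$. Parametrize the hyperplane $\{|z|=1\}$ by $\iota(y)=o+(y_1,\dots,y_5,-|y|)$, for $y\in\mathbb R^5$. An affine map from this hyperplane to $\mathbb R^6$ is given by a unique $6\times6$ matrix.

Let $\mathcal V(y_1,y_2)=(y_1,y_2,y_1^2,y_1y_2,y_2^2)$. There are rational affine maps $\hat T_\omega$ of $\mathbb R^5$, with all coefficients $O(1/B)$, such that $\mathcal V\circ T_\omega=\hat T_\omega\circ\mathcal V$. There is also an affine function $h$ on $\mathbb R^5$ with

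$$h(\mathcal V(y_1,y_2))=(y_1-\xi-\lambda y_2)^2.$$

Its coefficients are polynomials of degree at most two in $(\xi,\lambda)$.

The *types* are arranged in layers $U_0,\dots,U_m$. The top layer is $U_m=\{X,Y_1,\dots,Y_L\}$, and $U_\ell=U_{\ell+1}\times[d]$ for $\ell<m$. For $u\in U_m$, let $u^\ell=(u,1,\dots,1)\in U_\ell$. With a small rational $\beta>0$, attach to each type a compact subset of the hyperplane:

$$G_{X^\ell}=\iota\big(\beta^{\ell-m}\mathcal V(\mathcal A)\big)\quad(0\le\ell\le m),\qquad G_u=\{o\}\quad\text{for all other types.}$$

A *rule* $r$ of layer $\ell$ has $d$ distinct inputs $u_1,\dots,u_d\in U_\ell$, an output $w\in U_{\ell+1}$ and a $6\times6$ matrix $M_r$. Layers are numbered cyclically, so $U_{m+1}=U_0$.

The *lower rules* are those of the layers $\ell<m$. There is one for each $w\in U_{\ell+1}$, with inputs $(w,1),\dots,(w,d)$ and matrix $\iota(y)\mapsto\iota(\beta y)$. The *top rules* are the following.

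- For each $\omega\in\mathcal W$, a rule with first input $X$, output $X^0$ and matrix $\iota(y)\mapsto\iota(\beta^{-m}\hat T_\omega y)$.
- The *test*, with first input $X$, output $Y_1^0$ and matrix $\iota(y)\mapsto(1-\beta h(y))\,o$.
- For each remaining $w\in U_0$, a rule with inputs among the $Y_i$, output $w$ and matrix $\iota(y)\mapsto o$. If $w=Y_i^0$ with $i\ge2$, one of the inputs is $Y_1$.

We require different rules to have different sets of inputs. This is possible for large $L$, because

$$\binom L{d-1}\ge|\mathcal W|+1,\qquad\binom{L-1}{d-1}\ge L-1,\qquad\binom Ld\ge d^m(L+1).$$

Finally we take $\beta$ small, and then $B$ large, so that all matrices $M_r$ and all points of the sets $G_u$ are flat, for every $(\xi,\lambda)\in[0,1]^2$.

**Lemma 4.2.**

a) *For every rule and every $z\in G_{u_1}$, we have $M_rz\in sG_w$ for some $s\in(0,1]$. If $(\xi,\lambda)\notin\Sigma$ and $r$ is the test, then $s<1$.*

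b) *If $(\xi,\lambda)\in\Sigma$, every point of every $G_w$ equals $M_rz$ for some rule $r$ with output $w$ and some $z\in G_{u_1}$.*

c) *Let $W$ be a set of types. If each member of $W$ is the output of a rule, other than the test, with all inputs in $W$, then $W$ is empty.*

*Proof.* Items a) and b) follow from the definitions and from $\mathcal A=\bigcup_\omega T_\omega(\mathcal A)$.

For c), following the lower rules shows that $u\in W\cap U_m$ implies $u^0\in W$. Only the test has output $Y_1^0$, so $Y_1\notin W$. Then no $Y_i^0$, and hence no $Y_i$, belongs to $W$. Every top rule has some $Y_i$ as an input, so $W$ misses $U_0$. It therefore misses every layer. ∎

## 5. From the rules to a channel

### 5.1. Scales

Fix integers $\kappa\ge1$, $2\le a_0\le\dots\le a_m$ and $b_0\le\dots\le b_m$ such that

- **(S1)** $d\,b_\ell\ge(d+1)(a_\ell+1)$ for all $\ell$;
- **(S2)** $\kappa+b_{\ell+1}<d\,a_\ell$ for $\ell<m$;
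- **(S3)** $a_m\ge b_0+2$;
- **(S4)** $(m+1)\kappa+a_m<(d-1)(a_0+\dots+a_{m-1})$.

Suitable values are given in Section 7. By monotonicity, (S2) also holds for $\ell=m$ with $b_{m+1}=b_0$. Conditions (S1) and (S2) also give $b_\ell>a_\ell$ and $\kappa<(d-1)a_\ell$ for all $\ell$.

For a large integer $n$, put

$$N_\ell=n^{a_\ell},\qquad R_\ell=n^{b_\ell},\qquad\Lambda_\ell=N_\ell/n,\qquad\gamma=\frac1{2m+2}.$$

When a rule is fixed, $N$, $R$ and $\Lambda$ refer to its layer. Asymptotic notation in Sections 5–7 refers to $n\to\infty$. It is uniform in $(\xi,\lambda)$, in the messages and in the number of children.

### 5.2. The states

Let $V=\bigoplus_u\mathbb R^6$, with one summand for each type, and write $x=(x_u)$. We regard $G_u$ as a subset of summand $u$, and the values of $M_r$ as vectors in the summand of the output of $r$. Put $G=\bigcup_uG_u$.

Each rule $r$ has two parameters $\sigma_r,\tau_r>0$, chosen in Proposition 5.2. There are three kinds of states.

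**Rule states.** For each rule $r$, each non-empty $J\subseteq[d]$ and each $i\in[6]$, there is a state $j=(r,J,i)$. Let $\chi_{1,i}(x)$ be coordinate $i$ of $x_{u_1}$, and let $\chi_{s,i}(x)=|x_{u_s}|$ for $s\ge2$. Set

$$\phi_j=N\sum_{s\in J}\chi_{s,i},\qquad\pi_j=N^{-d}\big(\Lambda\,1_{J\ne[d]}+(-1)^{d-|J|}\tau_r\big),\qquad\pi_j\psi_j=\sigma_rN^{-d}v_{J,i}.$$

For a top rule, $v_{J,i}=(-1)^{d-|J|}M_re_i$. For a lower rule,

$$v_{[d],i}=M_re_i,\qquad v_{[s],i}=2^{d-1-s}\,(7M_re_i-M_r\mathbf 1)\quad(1\le s<d),$$

and $v_{J,i}=0$ for all other $J$. The vectors $v_{J,i}$ of a lower rule are non-negative, because $M_r$ is flat.

**Guards.** For each layer $\ell$ there is a state with

$$\phi(x)=R_\ell\sum_{u\in U_\ell\cup\dots\cup U_m}|x_u|,\qquad\pi=\gamma R_\ell^{-d},\qquad\psi=0.$$

The guards will absorb the posterior when too many children are informative.

**Balancing states.** State $*$ has weight $1/4$ and $\psi_*=0$. State $0$ has $\phi_0=0$. The remaining quantities $\pi_0$, $\phi_*$ and $\psi_0$ are defined by the three equalities in (2).

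Only rule states contribute to the numerator $S$ in (3). We write $S=\sum_rS_r$ accordingly.

### 5.3. The recursion on a rule

Call a message *pure* if it is non-negative and supported on one type. A tuple of messages is an *$r$-tuple* if its non-zero entries are $d$ pure messages, one for each input of $r$.

For pure messages, put $A_{s,i}=\prod_c(1+N\chi_{s,i}(x_c))$. Then $H_{(r,J,i)}=\prod_{s\in J}A_{s,i}$, and therefore

$$\sum_{J\ne\emptyset}(-1)^{d-|J|}\big(H_{(r,J,i)}-1\big)=\prod_{s=1}^d(A_{s,i}-1).\tag{4}$$

**Lemma 5.1.**

a) *If all messages are non-negative, then $S_r\ge0$ for every rule $r$.*

b) *On an $r$-tuple, $S_{r'}=0$ for all $r'\ne r$.*

c) *On the $r$-tuple with non-zero entries $tz_1,\dots,tz_d$, where $t>0$ and $z_s\in G_{u_s}$,*

$$S=\sigma_r\,t\,Q_r(t)\,M_rz_1,\qquad D=E_r(t)+\tau_rt^d.$$

*Here $Q_r$ and $E_r$ are rational polynomials of degree at most $d$. They do not depend on the $z_s$, on $(\xi,\lambda)$, or on any of the parameters $\sigma_{r'},\tau_{r'}$. If $r$ is in layer $\ell$, then coefficientwise*

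$$Q_r(t)\to t^{d-1},\qquad E_r(t)\to1+(\ell+1)\gamma\,t^d.$$

*Proof.* For a lower rule, a) holds term by term. For a top rule it holds on pure messages by (4). It extends to all non-negative messages, since these are convex combinations of pure ones and $S_r$ is affine in each argument.

In b), a lower rule $r'$ shares no input with $r$. A top rule $r'$ has an input that is absent from the tuple, so (4) vanishes.

We turn to c). For a top rule, (4) gives the formula for $S$ with $Q_r=t^{d-1}$. For a lower rule, write $M=M_r$, $T=1+Nt$ and $v_{[s],i}=c_sMe_i-c_s'M\mathbf 1$. Since $H_{(r,[s],i)}=T^{s-1}(1+(T-1)z_{1,i})$, we have

$$\sum_iv_{[s],i}\big(H_{(r,[s],i)}-1\big)=c_sT^{s-1}(T-1)Mz_1+\big[(c_s-5c_s')(T^{s-1}-1)-c_s'(T^s-1)\big]M\mathbf 1.$$

Our coefficients satisfy $c_d'=0$ and $c_s-5c_s'=c_{s-1}'$ for $2\le s\le d$. So the multiples of $M\mathbf 1$ cancel when we sum over $s$. This leaves $Q_r(t)=N^{1-d}\sum_sc_s(1+Nt)^{s-1}$, with $c_d=1$.

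It remains to compute $D$. By (4), the terms containing the parameters $\tau_{r'}$ add up to $\tau_rt^d$. These parameters cancel in $\sum_j\pi_j\phi_j$, because $\sum_{J\ni s}(-1)^{d-|J|}=0$. Hence $\phi_*$ does not depend on them. By symmetry in $i$, the form $\phi_*$ is a combination of the $|x_u|$, and its coefficients are $O(1/n)$.

The children have distinct types. Thus each $H_{(r',J,i)}$ depends on the $z_s$ through at most one factor $1+Ntz_{s,i}$, and the sum over $i$ does not depend on the $z_s$. For $J\ne[d]$, at most $d-1$ factors of $H_{(r',J,i)}$ differ from $1$. So the terms containing $\Lambda$ have coefficients $O(\Lambda/N)=O(1/n)$. Finally, each guard of a layer $\ell'\le\ell$ contributes $\gamma R_{\ell'}^{-d}((1+R_{\ell'}t)^d-1)$, which tends to $\gamma t^d$. The other guards contribute nothing. ∎

**Proposition 5.2 (Tuning the rules).** *For large $n$ there are rational numbers $\sigma_r\in(0,2d]$ and $\tau_r\in[1/3,d]$, independent of $(\xi,\lambda)$, such that the following holds.*

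a) *On the tuples of Lemma 5.1.c we have $F=f_r(t)M_rz_1$, where $f_r(1)=1$ and $0<f_r(t)<t$ for all positive $t\ne1$.*

b) *The states satisfy (2), and so define a channel $P_{\xi,\lambda}$. We have $\pi_0\ge1/2$ and $\pi_{\min}=\gamma R_m^{-d}$, and all entries are at least $\pi_{\min}/2$. The entries are rational polynomials of degree at most two in $(\xi,\lambda)$.*

*Proof.* We require $E_r(t)+\tau_rt^d-\sigma_rQ_r(t)$ to have a double zero at $t=1$. These are two linear equations for $(\sigma_r,\tau_r)$. The limiting system is non-singular, with solution $\sigma_r=d$ and $\tau_r=d-1-(\ell+1)\gamma\ge1/2$. Hence there is a rational solution for large $n$, and the polynomial tends to

$$1+(d-1)t^d-d\,t^{d-1}=(1-t)^2\sum_{s=1}^{d-1}s\,t^{s-1}.$$

For large $n$ its quotient by $(1-t)^2$ therefore has positive coefficients. This proves a).

The weights of the rule states and guards are positive and tend to zero, so $\pi_0\to3/4$. The smallest weight is that of the guard of layer $m$. Every $\psi_j$ has $\ell^1$-norm at most $12d$. Negative coordinates of the $\psi_j$ occur in two places only:

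- in $\psi_0$, whose coordinates in layer $\ell+1$ are $O(N_\ell^{-d})$;
- for states of top rules with $J\ne[d]$, where they lie in layer $0$ and are $O(1/\Lambda_m)$.

For $j\ne*$, the coefficients of $\phi_j$ on layer $\ell$ lie in $[0,R_\ell]$. The coefficients of $\phi_*$ are $O(1/n)$. By (S2) and (S3), $\phi_j(\psi_k)\ge-O(1/n)$ for all $j,k$. Finally, only the $\psi_j$ depend on $(\xi,\lambda)$, and they do so linearly through the matrix of the test. ∎

## 6. Bounds of the flow from children to parent

In this section $n$ is large and the degree $\Delta$ is at most $n^\kappa$. We use repeatedly that $D=\sum_j\pi_jH_j$ is a sum of positive terms, one of which is $\pi_0\ge1/2$.

### 6.1. Negative coordinates disappear

**Lemma 6.1.** *Every point of $K$ is non-negative.*

*Proof.* Let $\eta_\ell$ be the maximum over $x\in K$ of the sum of the negative parts of the coordinates in layer $\ell$. This sum is a convex function of $x$. By Lemma 3.1.b, it suffices to bound it at points $F(x_1,\dots,x_\Delta)$ with all $x_c\in K$.

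Let $\ell<m$. A rule state $j$ of layer $\ell$ has $\phi_j(x_c)\ge-N_\ell\eta_\ell$, and hence $H_j-1\ge-\Delta N_\ell\eta_\ell$. Since $\pi_j\psi_j$ is non-negative and $O(N_\ell^{-d})$, we get

$$\eta_{\ell+1}=O(\Delta N_\ell^{1-d}\,\eta_\ell).$$

Now let $j$ be a state of a top rule. Let $H_j^+$ be the value of $H_j$ when each $x_c$ is replaced by its positive part. Since $1+\phi_j(x_c)\ge1/2$,

$$H_j\le H_j^+\le(1+2N_m\eta_m)^\Delta H_j.$$

From $K\subseteq K_0$ we have $\eta_m=O(N_{m-1}^{-d})$, so $\Delta N_m\eta_m=O(1/n)$ by (S2). Thus $H_j^+-H_j=O(\Delta N_m\eta_m)H_j$. After the replacement, the numerator is non-negative by Lemma 5.1.a. As the $\psi_j$ are bounded and $\sum_j\pi_jH_j=D$, it follows that

$$\eta_0=O(\Delta N_m\eta_m).$$

Going once around the layers and using (S4) gives $\eta_0=O(\eta_0/n)$. Hence all the $\eta_\ell$ vanish. ∎

### 6.2. A measure of strength that does not grow

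The *generators* are the point $0$, the points of $G$, called *full*, and the points $\delta e$ with $e$ a coordinate vector of $V$, called *weak*. Let $\mathcal B$ be their convex hull, which is compact. For $x\ge0$ define

$$\nu(x)=\min\{t\ge0:x\in t\mathcal B\}.$$

This function is positively homogeneous and subadditive, and $|x|\le\nu(x)\le|x|/\delta$. Consequently,

$$\nu(y)\le s\,\nu(x)+|y-sx|/\delta\qquad\text{whenever }s\ge0\text{ and }y\ge sx\ge0.\tag{5}$$

Taking $s$ close to $1$ shows that $\nu$ is upper semicontinuous, so it attains its maximum on $K$. This maximum is at most $t_0=12d/\delta$. Taking $s=1-2\delta$ and $x\in G_w$ in (5) shows, by flatness, that

$$\nu(M_rz)\le4\qquad\text{for every probability vector }z.\tag{6}$$

For large $n$ we have $t_0\mathcal B\subset\Omega$, because only $\phi_*$ has negative coefficients.

**Theorem 6.2 (Children-to-parent bound).** *Let $0<t\le t_0$, and let $y_1,\dots,y_\Delta$ be generators. Then*

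$$\nu\big(F(ty_1,\dots,ty_\Delta)\big)\le t.$$

*If equality holds, then $t=1$ and the $y_c$ form an $r$-tuple for some rule $r$. If moreover $(\xi,\lambda)\notin\Sigma$, this rule is not the test.*

*Proof.* Let $k$ be the number of non-zero $y_c$. For a rule $r$, let $k_r$ be the number of those whose type is an input of $r$. We have $S_r\ge0$ and

$$|S_r|=O\big(N^{-d}((1+Nt)^{k_r}-1)\big).\tag{7}$$

In particular, $|S_r|=O(t^d+t/N)$ when $k_r=d$. We first show that

$$|S_r|/D=o(t)\qquad\text{unless the }y_c\text{ form an }r\text{-tuple,}\tag{8}$$

uniformly in $t$. There are five cases.

*Case 1: $k_r<d$.* Here (7) gives $|S_r|=O(t/N)$.

*Case 2: $k_r=d$ and some input of $r$ is absent.* Let $J\ne[d]$ index the inputs that are present. Then $H_{(r,J',i)}\le H_{(r,J,i)}$ for all $J'$, and the state $(r,J,i)$ has weight at least $\Lambda N^{-d}/2$. Hence $|S_r|/D=O(1/\Lambda)$. Also $|S_r|/D=O(t^2+t/N)$. The smaller of these two bounds is $O(t\Lambda^{-1/2}+t/N)$.

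*Case 3: $k_r=d<k$.* The guard of layer $0$ sees all the children, so $D\ge\max\{1/2,\ \gamma\delta^{d+1}R_0t^{d+1}\}$. A maximum is at least any weighted geometric mean, so $1/D=O\big((R_0t^{d+1})^{-(d-1)/(d+1)}\big)$. Therefore

$$|S_r|/D=O\big(tR_0^{-(d-1)/(d+1)}+t/N\big).$$

*Case 4: $k_r>d$ and $Nt\ge1$.* The guard of the layer of $r$ gives

$$D\ge\max\big\{1/2,\ \gamma R^{-d}(1+\delta Rt)^{k_r}\big\}.\tag{9}$$

Put $\theta=d/(d+1)$, so that $D\ge\gamma\,(R^{-d}(\delta Rt)^{k_r})^\theta$. By (S1) we have $NR^{-\theta}\le1/n$. Thus $\zeta=2Nt(\delta Rt)^{-\theta}$ is at most $1$ for large $n$, and (7) gives

$$|S_r|/D=O(N^{-d}R^{d\theta}\zeta^{k_r})=O(N^{-d}R^{d\theta}\zeta^{d+1})=O(tNR^{-\theta})=O(t/n).$$

*Case 5: $k_r>d$ and $Nt<1$.* Put $s=k_rNt$, so that $|S_r|=O(N^{-d}(e^s-1))$. Bernoulli's inequality and $R\ge nN$ give $1+\delta Rt\ge(\delta n)^{Nt}$. By (9), $D\ge\gamma R^{-d}(\delta n)^s$. For large $n$ we have $\delta n\ge e\sqrt n$, so $D\ge\gamma e^s$ whenever $s\ge2db_m$. For smaller $s$ we have $e^s-1=O(s)$. In both ranges,

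$$|S_r|/D=O(N^{-d}s)=O(\Delta N^{1-d}\,t)=O(t/n).$$

This proves (8). Since $\nu(x)\le|x|/\delta$, we obtain $\nu(F)=o(t)$ unless the $y_c$ form an $r$-tuple for some $r$.

Suppose that they do. Order them so that $y_s$ has type $u_s$ for $s\le d$. By Lemma 5.1.b, $S=S_r$.

Assume first that some $y_s$ is weak. Put $w_0=\prod_{s\le d}|y_s|\le\delta$ and $z=y_1/|y_1|$. Then $S_r$ is the sum of $\sigma_rw_0t^dM_rz$ and a non-negative vector of size $O(t/N)$. The states $(r,[d],i)$ give $D\ge1/2+\tau_rw_0t^d\ge(1+w_0t^d)/3$. Using (6) and the inequality $y/(1+y)\le y^{1/d}$, we get

$$\nu(F)\le24d\,\frac{w_0t^d}{1+w_0t^d}+o(t)\le24d\,\delta^{1/d}\,t+o(t)<t.$$

If $y_1,\dots,y_d$ are all full, then $F=f_r(t)M_ry_1$. The inequality and the conditions for equality follow from Proposition 5.2.a and Lemma 4.2.a. ∎

### 6.3. The two possible behaviours

**Theorem 6.3.** *For large $n$ and all $(\xi,\lambda)\in[0,1]^2$, the following holds.*

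a) *If $(\xi,\lambda)\in\Sigma$, then $d_*(P_{\xi,\lambda})=d$.*

b) *If $(\xi,\lambda)\notin\Sigma$, then $d_*(P_{\xi,\lambda})>n^\kappa$.*

*Proof.* Let $(\xi,\lambda)\in\Sigma$. Lemma 4.2.b and Proposition 5.2.a give $G\subseteq F(G^d)$. The form of the guard of layer $0$ is positive on $G$. By Lemma 3.1.c, the problem is solvable at degree $d$.

Now let $(\xi,\lambda)$ be arbitrary, let $\Delta\le n^\kappa$, and suppose that $K\ne\{0\}$. Put $t=\max_K\nu>0$, and take any $x\in K$ with $\nu(x)=t$. Write $x$ as a convex combination, with positive weights, of points $F(x_1,\dots,x_\Delta)$ with $x_c\in K$. Write each $x_c/t$ as a convex combination, with positive weights, of generators.

By Lemma 3.1.a, $x$ is then a convex combination, with positive weights, of points $F(ty_1,\dots,ty_\Delta)$. Since $\nu$ is convex, each of them attains equality in Theorem 6.2. Hence $t=1$, and every tuple of generators that occurs is an $r$-tuple for some $r$. In particular $\Delta\ge d$. Together with Lemma 3.1.b, this completes the proof of a).

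We also claim that each non-zero $x_c$ has $\nu(x_c)=1$. Otherwise we could represent it using both the generator $0$ and a non-zero generator. Two of the resulting tuples would have different numbers of non-zero entries, although both must have exactly $d$.

Finally, let $(\xi,\lambda)\notin\Sigma$. Let $W$ be the set of types $w$ such that $x_w\ne0$ for some $x\in K$ with $\nu(x)=1$. It is not empty. By the last two paragraphs, each $w\in W$ is the output of a rule, other than the test, whose inputs all lie in $W$. This contradicts Lemma 4.2.c. So $K=\{0\}$ for all $\Delta\le n^\kappa$, which proves b). ∎

## 7. Inapproximability of the critical degree

An algorithm *distinguishes* two properties if it gives the correct answer on every input that has one of them. Nothing is required on other inputs.

**Theorem 7.1 (Inapproximability).**

a) *For every $\varepsilon\in(0,1)$ there are integers $d,q$ and a number $p_0>0$ with the following property. For each $p\in(0,p_0)$, no algorithm distinguishes $d_*(P)=d$ from $d_*(P)>p^{-1+\varepsilon}$ among the rational channels $P$ on $q$ states that have all entries at least $p$ and satisfy $C(P)\,d<\pi_{\min}^{1-\varepsilon}$.*

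b) *There are $q$ and $p_0>0$ such that, for each $p\in(0,p_0)$, no algorithm distinguishes $d_*(P)=2$ from $d_*(P)>p^{-1/50}$ among the rational channels on $q$ states with all entries at least $p$.*

*Proof.* The number of states of $P_{\xi,\lambda}$ does not depend on $n$. Given $p$, let $n$ be the largest integer with $\gamma n^{-db_m}/2\ge p$. Then all entries are at least $p$, and $n^\kappa$ is of order $p^{-\kappa/(db_m)}$.

For rational $(\xi,\lambda)$, the channel $P_{\xi,\lambda}$ is rational and computable from $(\xi,\lambda)$. By Theorem 6.3 and Lemma 4.1, no algorithm distinguishes $d_*=d$ from $d_*>n^\kappa$ on this family. It remains to choose the exponents.

For b), take

$$d=m=2,\qquad(a_\ell)=(99,121,153),\qquad(b_\ell)=(150,183,231),\qquad\kappa=10.$$

Conditions (S1)–(S4) hold, and $\kappa/(db_m)=10/462>1/50$.

For a), take $d\ge5$ and

$$m=d,\qquad(a_\ell,b_\ell)=(d-1,d+1)\ \text{ for }\ell<m,\qquad(a_m,b_m)=(d+3,d+6),\qquad\kappa=d(d-4).$$

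Conditions (S1)–(S3) are immediate. Condition (S4) reads $d^3-3d^2-3d+3<d(d-1)^2$, which also holds. We have $\kappa/(db_m)=(d-4)/(d+6)$, and we fix $d$ so large that this exceeds $1-\varepsilon$.

To bound $C(P)$, use the Hilbert–Schmidt norm and the Cauchy–Schwarz inequality:

$$C(P)^2\le\sum_{j,k}\pi_j\pi_k\,\phi_j(\psi_k)^2\le\Big(\sum_j\pi_j\|\phi_j\|^2\Big)\Big(\sum_k\pi_k\|\psi_k\|^2\Big)=O(N_0^{3-d})\,O(N_0^{-d}).$$

Since $(d-1)(d-3/2)>\kappa$, this gives $C(P)=O(n^{-\kappa})=o(\pi_{\min}^{1-\varepsilon})$. ∎

The theorem limits every computable refinement of condition (1).

**Corollary 7.2.** *Consider an algorithm that accepts or rejects each pair formed by a positive rational channel and a degree, and that accepts only unsolvable pairs. Let $\varepsilon,d,q,p$ be as in Theorem 7.1.a. Then the algorithm rejects $(P,d)$ for infinitely many channels on $q$ states, with entries at least $p$, that are unsolvable at all degrees up to $p^{-1+\varepsilon}$.*

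*Proof.* Otherwise, correcting finitely many answers would give an algorithm that contradicts Theorem 7.1.a. ∎

**Corollary 7.3.** *There is an integer $q$ with the following property. For every $\Delta\ge2$ there is a curve $(P_\xi)_{\xi\in[0,1]}$ of positive channels on $q$ states, with entries of degree at most two in $\xi$, whose set of solvable parameters is the same Cantor set at all degrees $2,\dots,\Delta$. In particular, the positive channels on $q$ states that are unsolvable at degree $\Delta$ do not form a semialgebraic set.*

*Proof.* Use $P_{\xi,0}$ with the exponents of Theorem 7.1.b and a large $n$ with $n^\kappa\ge\Delta$. Apply Theorem 6.3 and Lemma 4.1. A semialgebraic subset of the line is a finite union of points and intervals. ∎

Neither the spectrum nor typical patterns reveal the dichotomy of Theorem 6.3. The non-zero eigenvalues of $P-\mathbf 1\pi^T$ are those of the map $x\mapsto\sum_j\pi_j\phi_j(x)\psi_j$. This map sends each layer into the next and, by (4), vanishes on the top layer. So all non-unit eigenvalues of $P_{\xi,\lambda}$ are zero.

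Moreover, each row is within $O(\sum_\ell R_{\ell+1}N_\ell^{-d})=O(n^{-\kappa-1})$ of $\pi$ in total variation. Couple two broadcasts with different root states, edge by edge. At any degree up to $n^\kappa$, the expected number of disagreeing leaves is at most $(O(1/n))^g$. Thus, for large $n$, all these channels are unsolvable in expectation at those degrees.

## 8. Gaps that can be decided

### 8.1. General channels

The next result shows that $p^{-1+\varepsilon}$ in Theorem 7.1.a cannot be replaced by $p^{-1-\varepsilon}$, for any choice of $d$ and $q$.

**Theorem 8.1.** *For all $d,q\ge2$ there are a constant $A$ and a polynomial-time algorithm with the following property. Given a rational channel on $q$ states with smallest entry $p>0$, the algorithm outputs one of the statements*

$$d_*(P)>d,\qquad d_*(P)\le A\,p^{-1}\log(1/p),$$

*and the statement that it outputs is true.*

*Proof.* Put $\eta=(2d)^{-q}$, and write $P(i,E)=\sum_{k\in E}P_{ik}$. Call two states $i,j$ *close* for a partition if the ratio of $P(i,E)$ and $P(j,E)$, in either order, is at most $1+\eta$ for every block $E$.

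Start with the partition $\mathcal P_0$ into singletons. While two states in different blocks are close for $\mathcal P_s$, merge their blocks to obtain $\mathcal P_{s+1}$. Output the first statement if the process ends with a single block, and the second otherwise.

*A single block.* Work at degree $d$. For $g\ge1$, let $\omega_s(g)$ be the maximum of $\log(\rho_i/\rho_j)$ over all $g$-level patterns and all $i,j$ in a common block of $\mathcal P_s$. It is at most $d\log(1/p)$. Put $\omega_s=\limsup_g\omega_s(g)$ and $\omega=\omega_{q-1}$.

Let $i,j$ be the close pair used at step $s$. Let $\alpha$ be a $g$-level likelihood vector, scaled to have minimum $1$, and let $\bar\alpha$ be its blockwise minimum for $\mathcal P_s$. Then $\bar\alpha\le\alpha\le e^{\omega_s(g)}\bar\alpha$. Closeness gives $(P\bar\alpha)_i-1\le(1+\eta)((P\bar\alpha)_j-1)$, and hence

$$\frac{(P\bar\alpha)_i}{(P\bar\alpha)_j}\le1+\eta\Big(1-\frac1{(P\bar\alpha)_j}\Big)\le1+\eta\,\omega_{q-1}(g).$$

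The same holds with $i$ and $j$ exchanged. Multiplying over the $d$ children, every $(g+1)$-level pattern satisfies $|\log(\rho_i/\rho_j)|\le d(\omega_s(g)+\eta\,\omega_{q-1}(g))$. Therefore

$$\omega_{s+1}\le2\omega_s+d(\omega_s+\eta\omega)\le2d\,\omega_s+d\eta\omega.$$

As $\omega_0=0$, this yields $\omega\le(2d)^{q-1}\eta\,\omega$, so $\omega=0$. The problem is unsolvable at degree $d$.

*Several blocks.* Work at a degree $\Delta$. We show by induction on the level that the block of a node can be estimated from its leaves with error probability at most $\eta p/20$, whatever its state. This is trivial at a leaf.

Suppose that a node has state $i$. The estimates at its children are independent, and each equals $E$ with a probability in $(1\pm\eta/20)P(i,E)$. Say that a state $j$ *fits* if, for every block $E$, the fraction of estimates equal to $E$ lies in $(1\pm\eta/5)P(j,E)$.

By Chernoff's bound, $i$ fails to fit with probability at most $2q\exp(-c\eta^2p\Delta)$, where $c>0$ is absolute. This is at most $\eta p/20$ for some $\Delta\le Ap^{-1}\log(1/p)$. Any two states that fit are close, and so lie in the same block. We take that block as the estimate, which completes the induction.

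The problem is thus solvable in expectation at degree $\Delta$, and hence patternwise solvable. ∎

### 8.2. The reversible case

For reversible channels, the largest entry of $P$ relative to $\pi$ nearly determines the critical degree. The lower bound below follows the $L_2$ method of [8]. The upper bound uses the link between matrix norms and tree recursions found by Galanis, Štefankovič and Vigoda [6].

**Proposition 8.2.** *Let $P\ne\mathbf 1\pi^T$ be positive and reversible, and put $\mu=\max_{i,j}P_{ij}/\pi_j-1$. Then*

$$\frac1{3\mu}<d_*(P)\le\frac{2\log(1/\pi_{\min})}{\log(1+\mu)}\le7\log(1/\pi_{\min})\,d_*(P).$$

*Proof.* We can write $P=(1+\mu)\mathbf 1\pi^T-\mu P'$, where $P'$ is a Markov matrix that preserves $\pi$. Hence $C(P)\le\mu$.

At degree $d$, the vectors $f_c=P\tilde\alpha_c$ have mean $1$ under $\pi$ and are at most $1+\mu$. So $(1-f_c)_+$ has mean at most $\mu$, and $D\ge1-d\mu$. Subtracting the mean does not increase the $L_2(\pi)$-norm. Therefore

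$$D\,\|\tilde\rho-\mathbf 1\|_\pi\le\Big\|\prod_cf_c-\mathbf 1\Big\|_\pi\le e^{d\mu}\sum_c\|f_c-\mathbf 1\|_\pi\le d\mu\,e^{d\mu}\max_c\|\tilde\alpha_c-\mathbf 1\|_\pi.$$

If $d\mu\le1/3$, the norm of the memory vector shrinks by a factor at most $e^{1/3}/2<1$ at each level. This proves the first inequality.

Next let $d$ be the integer part of $2\log(1/\pi_{\min})/\log(1+\mu)$. It is at least $2$, because $1+\mu\le1/\pi_{\min}$. Maximize $\langle f,Pf'\rangle_\pi$ over non-negative $f,f'$ of unit norm in $L_{(d+1)/d}(\pi)$. Constant vectors give the value $1$. Normalized indicators of two states attaining $\mu$ give at least $(1+\mu)\pi_{\min}^{2/(d+1)}>1$.

By the equality case of Hölder's inequality and by reversibility, a maximizing pair satisfies $f\propto(Pf')^d$ and $f'\propto(Pf)^d$ entrywise. If $f$ were constant, so would be $f'$, which is impossible. Iterating the two relations expresses $f$, for every $g$, as a non-negative combination of $g$-level likelihood vectors. Since $f$ is not constant, the problem is solvable at degree $d$.

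The last inequality follows from $1/\log(1+\mu)\le1/\mu+1/2<3d_*(P)+1/2$. ∎

For $d=2$, Theorems 7.1.b and 8.1 place the exponent of the largest undecidable gap between $1/50$ and $1$. We have not determined its value.

## References

1. V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36 (2003).
2. V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41 (2000).
3. S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7 (1993).
4. D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. arXiv:1601.06101.
5. J. Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.* 17 (1981).
6. A. Galanis, D. Štefankovič and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM* 62 (2015).
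7. J. Jonasson. Uniqueness of uniform random colorings of regular trees. *Statist. Probab. Lett.* 57 (2002).
8. C. Manuel. An upper bound of the information flow from children to parent node on trees. arXiv:2204.10618.
9. E. Mossel. Survey: Information flow on trees. arXiv:math/0406446.
10. E. Mossel and Y. Peres. Information flow on trees. *Ann. Appl. Probab.* 13 (2003).
11. M. Rosenfeld. It is undecidable whether the growth rate of a given bilinear system is 1. arXiv:2201.07630.
12. K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektron. Informationsverarb. Kybernet.* 21 (1985).
13. M. Sipser. *Introduction to the Theory of Computation*, 3rd ed. Cengage, 2013.
14. W. Wu, Y. Xu and K. Yang. The sharp uniqueness threshold for the antiferromagnetic Potts model on regular trees. arXiv:2611.32635.
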